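# Liquid democracy under a common shock

Claude

*Autonomous unpublished manuscript*

### When correlation makes local delegation possible

**Abstract.** Kahng, Mackenzie and Procaccia proved that, for independent voters, no local delegation mechanism achieves both do-no-harm and positive gain on all graphs. We show that correlation through a common signal can remove this impossibility. All our guarantees are ex ante, that is, averaged over the signal.

Our main result is a characterisation for the one-factor model, in which voters have bounded abilities and share a real-valued shock of unknown orientation. A local mechanism with both properties exists, for every bound on the abilities, if and only if the law of the shock is a locally doubling measure. In that case it suffices that a voter with at least a constant number of favoured neighbours delegates to a random one. On every sufficiently large graph this is strictly better than direct voting whenever anyone delegates. For a Gaussian shock of small standard deviation $\sigma$, the required number of favoured neighbours is $\Theta(\sigma^{-2})$. The positive direction extends to arbitrary signal spaces, provided that votes are noisy and the expected margin satisfies a doubling condition at a tie.

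For noisy votes and smooth signals, which include arbitrarily correlated bounded abilities under a Gaussian shock, we also determine the gain of every delegation graph to first order. It depends on one number per voter, her competence conditional on an expected tie. Given labels for these numbers, a local mechanism obtains a constant fraction of the best gain achievable along favoured edges, on every sufficiently large graph.

## 1 Introduction

In liquid democracy a voter may hand her vote to someone she knows, who may hand it on again. When one of two alternatives is correct, the hope is that votes flow towards competent voters and the majority errs less often. Kahng, Mackenzie and Procaccia [KMP21] showed that this hope fails for decentralised delegation. If votes are independent and each voter decides from her own neighbourhood, then a mechanism that sometimes helps must cause a non-vanishing loss on other, arbitrarily large, instances. The cause is that a few popular delegates can collect a constant share of all votes. Subsequent positive results exclude such concentration by restricting the graph or the delegation process, or by using a central planner.

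Gilbert, Schmid, Schnell, Svoboda and Yeo [GSS+26] introduced a model in which a public signal arrives after delegation and changes the competences. For binary signals they show that average competence is an unsafe guide, and they give mechanisms that raise expected competence in each state. Turning this into a guarantee on the outcome requires further hypotheses on the voting weights. They leave that step, and the treatment of arbitrary dependence, open.

In that work correlation is an additional obstacle. The model also suggests the opposite question.

*Can a common signal make local delegation safe and useful on all graphs, although this is impossible for independent voters? If so, for which signals?*

There is a reason to expect that it can. In the counterexamples for independent voters, direct voting wins by a small share of the votes, but with probability tending to one. Delegation then has no errors to repair, and any risk it adds is a pure loss. Under a diffuse signal, narrow victories come with a comparable amount of narrow defeats. Delegation may repair more of the defeats than it spoils of the victories.

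Three difficulties stand between this idea and a theorem. The number of delegators can be anything from one to almost $n$, so the gain can be far smaller than the error in the central limit theorem. The change in the tally is not independent of the tally. Finally, delegation chains merge, and we cannot assume any bound on the resulting weights.

### 1.1 Our contribution

**Safe delegation without control of weights.** Call an instance $C$-doubling if, for every $h$, an expected margin within $2h$ of a tie is at most $C$ times as likely as an expected deficit of at most $h$. Suppose that votes are noisy and that each delegator randomises over order $\log C$ neighbours who are better in expectation. We prove that delegation then strictly increases the success probability on every sufficiently large graph (Theorem 1). The gain is within a constant factor of the best possible with the same number of delegators. It is bounded away from zero on *every* such instance in which a constant fraction delegates. This is the worst-case form of strong positive gain that [GSS+26] mentions but does not claim.

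**A characterisation of the shocks.** In the one-factor model, do-no-harm and positive gain are compatible for local mechanisms, for every bound on the abilities, exactly when the law of the shock is locally doubling (Theorem 2). The negative direction holds even if voters know the exact abilities of their neighbours. Independent voting is the case of a point mass. Every non-degenerate Gaussian lies on the positive side, and the number of favoured neighbours needed grows as $\Theta(\sigma^{-2})$ when $\sigma\to0$ (Corollary 1).

**The right average.** For noisy votes and smooth signals, the gain of any delegation graph with $d$ delegators is a linear function of the voters' *tie competences*, up to an error $O\big((d/n)^2+(d/n)\sqrt{\ln n/n}\big)$ (Theorem 3). Thus one scalar per voter is enough, however complex the correlation. If each voter who has a neighbour with higher tie competence, by a fixed margin, delegates with a small constant probability, the gain is a constant fraction of the centralised optimum along such edges (Corollary 2).

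| Signal | Mechanism | Result on all large graphs |
|---|---|---|
| One-factor, not locally doubling | Any local mechanism | For a large enough ability bound, it never delegates or it violates do-no-harm |
| Doubling, with noisy votes | Threshold (Algorithm 1) | Strict gain whenever anyone delegates; needs $O(\log C)$ favoured neighbours |
| Smooth, with noisy votes | Lazy (Algorithm 2) | Constant fraction of the optimal gain along favoured edges; needs one favoured neighbour |

*Table 1. Summary of the results.*

### 1.2 Related work

**Algorithmic liquid democracy.** Besides the impossibility theorem, [KMP21] gives a non-local mechanism that caps weights. Our negative direction uses their idea of replicating a voter who delegates. Caragiannis and Micha [CM19] strengthen the impossibility and prove that optimal delegation is hard to approximate. Halpern et al. [HHJ+23] analyse random delegation models in which the maximum weight is sublinear. Chatterjee et al. [CGS+25] obtain positive results for local mechanisms on particular graph classes. All of these assume independent votes. Our timing and label model come from [GSS+26], and Algorithm 1 is the threshold rule of [CGS+25, GSS+26] with a constant threshold. Mooers et al. [MCC+22] show that sparing delegation improves on majority voting in an equilibrium model with independent signals.

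**Correlated epistemic voting.** Jury theorems with common causes or correlated votes appear in [Lad92, DS13, Piv17]. Good and Mayer [GM75] and Chamberlain and Rothschild [CR81] showed that, when the vote share has a continuous density, the probability of a tie is asymptotic to that density at one half, divided by $n$. Equation (7) below is a uniform version for heterogeneous voters. Conditioning on a tie is a familiar principle of strategic voting [AB96].

**Background risk.** Tarsney [Tar18] and Pomatto, Strack and Tamuz [PST20] showed that suitable independent noise makes a gamble with positive mean stochastically dominant. Mu et al. [MPST20] characterise the noise laws that do so for all gambles of bounded riskiness; such laws must have densities. This is the closest precedent for the effect we use. Here the gamble is generated by a worst-case graph and is dependent on the background. The resulting condition is also different, and admits singular measures.

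## 2 Model

### 2.1 Correlated delegated voting

**Voters and signal.** An instance $G$ consists of a directed awareness graph on $V=\{1,\dots,n\}$, a signal $s$ drawn from an arbitrary probability space, and measurable competences $p_i(s)\in[0,1]$. Values of $s$ are called *states*. Given $s$, the indicators $X_i$ of a correct vote are independent with means $p_i(s)$. We write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $s$. The *margin* of a state is
$$u=u(s)=\frac1n\sum_i p_i(s)-\frac12 .$$

**Vote delegation.** A *delegation graph* $H$ is an acyclic graph on $V$ with out-degrees at most one. Let $\tau(i)$ be the sink reached from $i$, and let $d$ be the number of delegators. The direct tally, the delegated tally and their difference are
$$S=\sum_iX_i,\qquad Y=\sum_iX_{\tau(i)},\qquad Z=Y-S .$$
Note that $|Z|\le d$. A decision is correct if its tally is at least $t=\lceil n/2\rceil$. A mechanism chooses $H$ inside the awareness graph, using randomness independent of the signal and the votes.

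**Local mechanisms.** An oracle gives each voter a label for each out-neighbour. Her *view* is the ordered list of these labels. A *local mechanism* maps each view to a lottery over voting directly and delegating to one of the listed neighbours. Voters draw from their lotteries independently. They do not communicate and do not know $n$.

**Definition 1 (Noisy instance).** Fix $\beta\in(0,1]$. A state is *close* if $|u(s)|\le\beta$. An instance is *$\beta$-noisy* if $\sum_ip_i(s)(1-p_i(s))\ge\beta n$ in every close state.

**Definition 2 (Doubling instance).** For $C\ge2$, an instance is *$C$-doubling* if
$$\mathbb P(|u|\le2h)\le C\,\mathbb P(-h\le u\le0)\qquad\text{for all }h>0 .$$

Neither definition involves the graph. Both are properties of the direct election.

### 2.2 Delegation desiderata

The *gain* of a mechanism is $\operatorname{gain}(M,G)=\mathbb P(Y\ge t)-\mathbb P(S\ge t)$. We use the same notation for a fixed $H$. Let $\mathcal G_n$ be the $n$-voter instances of a class.

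**Do-no-harm (DNH).** $M$ satisfies DNH if $\liminf_n\inf_{G\in\mathcal G_n}\operatorname{gain}(M,G)\ge0$.

**Positive gain (PG).** $M$ satisfies PG if $\liminf_n\sup_{G\in\mathcal G_n}\operatorname{gain}(M,G)>0$.

**Optimal gain.** Let $\mathrm{OPT}_d(G)$ be the largest gain of a delegation graph with at most $d$ delegators. This benchmark may use edges outside the awareness graph.

## 3 Local delegation mechanisms for doubling signals

### 3.1 Comparing the two tallies

Fix a delegation graph with $d\ge1$ delegators. Let $R$ consist of the delegators and their sinks, so that $|R|\le2d$. Put
$$T=\sum_{i\notin R}X_i,\qquad A=\sum_{i\in R}X_i,\qquad A'=\sum_{i\in R}X_{\tau(i)} .$$
Then $S=T+A$ and $Y=T+A'$, with $0\le A,A'\le2d$. Given $s$, the sum $T$ is independent of $(A,A')$.

**Lemma 1 (Comparison of tallies).**

(i) If $\mu\in\{\mathbb E_sS,\mathbb E_sT\}$ and $t-2d\le j\le t+d$, then $|\mu-j-nu|\le4d$.

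(ii) The two decisions agree unless $|S-t|\le d$, and $\mathbb P_s(|S-t|\le d)\le2\exp\big(-2(n|u|-4d)_+^2/n\big)$.

(iii) Let $(x_j)$ be a summable sequence with $|x_j-x|\le e$ for $t-2d\le j\le t$. For integers $0\le y,y'\le2d$,
$$\Big|\sum_{j\ge t-y'}x_j-\sum_{j\ge t-y}x_j-x(y'-y)\Big|\le2de .$$

*Proof.* For (i), note that $\mu-n/2-nu\in[-2d,0]$ and $j-n/2\in[-2d,d+\frac12]$. Part (ii) follows from $|Z|\le d$, part (i) and Hoeffding's inequality. In (iii), the two sums differ by $|y'-y|$ terms, all in the stated range. ∎

### 3.2 Threshold mechanism and spread delegation

Let $J(i)$ be the set of neighbours that the oracle labels *favoured* for $i$.

> **Algorithm 1 (Threshold delegation).** Parameter: $k$. For each voter $i$:
> 1. If $|J(i)|\ge k$, delegate to a uniformly random member of $J(i)$.
> 2. Otherwise, vote.

We analyse a wider class, in which a delegate needs to be better only in expectation.

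**Definition 3 (Spread delegation).** A mechanism is *$(\alpha,k)$-spread* on an instance if a fixed set $W$ of $d$ voters delegates, the delegates $f(i)$ for $i\in W$ are chosen independently, and:

1. the edges that can be chosen form an acyclic graph;
2. $\mathbb P(f(i)=j)\le1/k$ for all $i\in W$ and all $j$;
3. for all $i\in W$, the difference $\mathbb E_s[p_{f(i)}(s)]-p_i(s)$ is nonnegative in every state and at least $\alpha$ in every close state.

Algorithm 1 is $(\alpha,k)$-spread if some state is close and favoured neighbours are never worse than the voter, and better by $\alpha$ in close states.

The next lemma bounds the lower tail of $Z$ even when single sinks carry a constant share of all votes.

**Lemma 2 (Concentration under merging chains).** Let a mechanism be $(\alpha,k)$-spread on an instance that has a close state. Then $\mathbb E_sZ\ge0$ in every state, and $\mathbb E_sZ\ge\alpha d$ in every close state. If $d\ge k$ and $\gamma\in(0,1)$, then in every state
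$$\mathbb P_s(Z<\mathbb E_sZ-5\gamma d)\le3e^{-2\gamma^2m},\qquad\text{where }\ell=\Big\lceil\frac1{\alpha\gamma}\Big\rceil,\quad m=\Big\lfloor\frac{\gamma k}{(\ell+1)^2}\Big\rfloor .$$

*Proof.* By acyclicity and independence, the delegation path from $i\in W$ is a Markov chain. Summing condition 3 along it shows that $\mathbb E_s[p_{\tau(i)}(s)]-p_i(s)$ is nonnegative. In a close state this difference is at least $\alpha$ times the expected length of the path. The length is at least one, which gives the claims on $\mathbb E_sZ$. Competences lie in $[0,1]$ and the law of the path does not depend on $s$, so the expected length is at most $1/\alpha$.

Now fix $s$ and assume $m\ge1$, since the bound is trivial otherwise. The *record* of a voter is her delegate if she is in $W$, and her vote if she is not. Records are independent. Let $\bar Y=\frac1d\sum_{i\in W}X_{\tau(i)}$ and $\mu=\mathbb E_s\bar Y$.

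Draw $i_1,\dots,i_m$ independently and uniformly from $W$. In round $j$, follow the path from $i_j$ and reveal records along it. Stop on reaching a voter revealed in an earlier round, on revealing a sink, or after revealing $\ell+1$ records. Let $\xi_j=1$ if the round reveals a sink that votes correctly, and $\xi_j=0$ otherwise. Then $\xi_j\le X_{\tau(i_j)}$.

Condition on the earlier rounds, which revealed at most $m(\ell+1)$ voters. Resample their records and keep all others. In this configuration the path from $i_j$ has its unconditional law. It ends in a correct vote with probability $\mu$. By Markov's inequality, it has more than $\ell$ edges with probability at most $\gamma$. Each of its first $\ell+1$ vertices equals a given voter with probability at most $1/k$; for the starting vertex this uses $d\ge k$. These vertices therefore meet the revealed set with probability at most $m(\ell+1)^2/k\le\gamma$. If neither exception occurs, round $j$ follows this path to its end. Hence the conditional mean of $\xi_j$ is at least $\mu-2\gamma$.

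By the Azuma–Hoeffding inequality, $\frac1m\sum_j\xi_j\ge\mu-3\gamma$ except with probability $e^{-2\gamma^2m}$. Given all records, the variables $X_{\tau(i_j)}$ are independent with mean $\bar Y$. Their average is thus at most $\bar Y+\gamma$, except with the same probability. Together these give $\bar Y\ge\mu-4\gamma$.

Finally, $\sum_{i\in W}X_i$ exceeds its mean by more than $\gamma d$ with probability at most $e^{-2\gamma^2d}\le e^{-2\gamma^2m}$. Since $Z=d\bar Y-\sum_{i\in W}X_i$, the lemma follows. ∎

**Theorem 1 (Strict gain on every graph).** For all $\alpha,\beta\in(0,1]$ there is a constant $K$ with the following property. Let $C\ge2$, and let $G$ be a $\beta$-noisy, $C$-doubling instance with $n\ge n_0(\alpha,\beta,C)$ voters. If $M$ is $(\alpha,k)$-spread on $G$ with $d$ delegators and $k\ge K\log_2C$, then
$$\operatorname{gain}(M,G)\ \ge\ C^{-K}\max\Big\{(d/n)^{\log_2C},\ \mathrm{OPT}_d(G)\Big\}.$$

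*Proof.* Assume $d\ge1$ and put $\kappa=\log_2C\ge1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$ and $\beta$. Since $C\ge2$, constant factors can be absorbed into $C^{O(1)}$. Throughout, $n$ is large in terms of $\alpha,\beta,C$.

Let $\nu(h)=\mathbb P(|u|\le h)$. We have $\nu(2h)\le C\nu(h)$ and $\nu(1/2)=1$, so $\nu(h)\ge h^\kappa$ for $0<h\le1$. In particular, close states exist. Define
$$r=\max\Big\{\frac dn,\sqrt{\frac\kappa n}\Big\},\qquad
\Lambda=\min\Big\{1,\frac d{\sqrt n}\Big\}\,\nu(r),\qquad
\zeta(s)=\begin{cases}1,&|u|\le8r,\\ e^{-nu^2/16},&|u|>8r.\end{cases}$$
We show that both $\mathrm{OPT}_d$ and the gain are comparable with $\Lambda$.

*Step 1: basic estimates.* From $\nu(r)\ge r^\kappa$ and $\kappa\ge1$ we get
$$\Lambda\ge(d/n)^\kappa\ge n^{-\kappa}. \tag{1}$$
Terms $e^{-\Omega(n)}$ are therefore negligible compared with $\Lambda$. Since $e^{-nr^2}\le1/C$, a dyadic decomposition gives
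$$\mathbb E\zeta\le\nu(8r)+\sum_{j\ge3}\nu(2^{j+1}r)\,C^{-4^j/16}\le\nu(r)\Big(C^3+\sum_{j\ge3}C^{\,j+1-4^j/16}\Big)\le C^4\nu(r). \tag{2}$$
If $|u|>8r$, then $n|u|-4d\ge n|u|/2$. Lemma 1(ii) thus yields, in every state,
$$\mathbb P_s(|S-t|\le d)\le2\zeta^2 . \tag{3}$$
If $d\le\sqrt n$ and $s$ is close, then for any fixed delegation graph both $S$ and $T$ have conditional variance at least $\beta n/2$. Lemma 1(i) and Lemma 4(iii) of the appendix give
$$\mathbb P_s(S=j),\ \mathbb P_s(T=j)\ \le\ O(n^{-1/2})\,\zeta^2\qquad(t-2d\le j\le t). \tag{4}$$
Finally, Lemma 4(i) shows that for every close state and every integer $j$,
$$|j-\mathbb E_sS|\le2\sqrt{\kappa n}\quad\Longrightarrow\quad\mathbb P_s(S=j)\ge C^{-O(1)}n^{-1/2}. \tag{5}$$

*Step 2: the optimum.* With at most $d$ delegators, a wrong decision can be repaired only if $t-d\le S<t$. If $d>\sqrt n$, this event has probability at most $2C^4\nu(r)$, by (2) and (3). If $d\le\sqrt n$, close states contribute $O(d/\sqrt n)\,C^4\nu(r)$ by (2) and (4), and other states contribute $e^{-\Omega(n)}$ by Lemma 1(ii). Hence $\mathrm{OPT}_d\le C^{O(1)}\Lambda$.

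In view of (1), it remains to prove that the gain is at least $C^{-O(1)}\Lambda$.

*Step 3: few delegators.* Suppose $d\le\varepsilon\sqrt n$, where $\varepsilon\le1$ is chosen below. Then $r=\sqrt{\kappa/n}$. Fix a close state and a realised delegation graph $H$.

The probability $\mathbb P_s(S=t)$ is an average of the numbers $\mathbb P_s(T=j)$ with $t-2d\le j\le t$. By Lemma 4(ii) and (4), each of them differs from it by at most
$$\min\{O(d/n),\,O(n^{-1/2})\zeta^2\}\le O(\sqrt\varepsilon)\,n^{-1/2}\zeta ,$$
where we bounded the minimum by the geometric mean. Apply Lemma 1(iii) with $(y,y')=(A,A')$, and average over $(A,A')$ and then over $H$. By Lemma 2,
$$\mathbb P_s(Y\ge t)-\mathbb P_s(S\ge t)\ \ge\ \alpha d\,\mathbb P_s(S=t)-O(\sqrt\varepsilon)\,d\,n^{-1/2}\zeta .$$
States with $|u|\le r$ are close, and (5) applies to them with $j=t$. States that are not close contribute a loss of at most $e^{-\Omega(n)}$, by Lemma 1(ii). Integrating and using (2),
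$$\operatorname{gain}(M,G)\ge\Lambda\big(C^{-O(1)}-\sqrt\varepsilon\,C^{O(1)}\big)-e^{-\Omega(n)} .$$
Fix $\varepsilon=C^{-K_1}$ with $K_1=K_1(\alpha,\beta)$ large enough. The right side is then at least $C^{-O(1)}\Lambda$.

*Step 4: many delegators.* Suppose $d>\varepsilon\sqrt n$. Decreasing $k$ preserves Definition 3, so we may take $k=K_2\kappa$, where $K_2=K_2(\alpha,\beta)$ is chosen below. Then $d\ge k$. Apply Lemma 2 with $\gamma=\min\{\alpha,\beta\}/10$, and let $\delta=O(1)e^{-\Omega(k)}$ be the resulting probability bound.

Let $F$ be the event $t-\alpha d/2\le S<t$. Pointwise,
$$\mathbf 1\{Y\ge t\}-\mathbf 1\{S\ge t\}\ \ge\ \mathbf 1_F-\mathbf 1\{Z<\alpha d/2,\ |S-t|\le d\}.$$
In a close state, the last event has probability at most $\min\{\delta,2\zeta^2\}\le\sqrt{2\delta}\,\zeta$.

To bound $\mathbb P_s(F)$ from below, consider states with $-\gamma r\le u\le0$. They are close, and their total probability is at least $\nu(2\gamma r)/C\ge C^{-O(1)}\nu(r)$. In such a state, $\mathbb E_sS$ lies in $[t-\alpha d/2,t]$ if $r=d/n$, and within $\sqrt{\kappa n}$ of $t$ otherwise. In both cases $[t-\alpha d/2,t)$ contains at least $\alpha\varepsilon\sqrt n/4$ integers within $2\sqrt{\kappa n}$ of $\mathbb E_sS$. So (5) gives $\mathbb P_s(F)\ge C^{-O(1)}$.

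In a state that is not close, the loss is at most $\mathbb P_s(S\ge t>Y)$. If $u<-\beta$, this is $e^{-\Omega(n)}$. If $u>\beta$, it is at most
$$\mathbb P_s(S<t+\beta n/2)+\mathbb P_s(Z<-\beta n/2)\le e^{-\Omega(n)}+\delta\,\mathbf 1\{d>\beta n/2\},$$
because $\mathbb E_sZ\ge0$, $5\gamma d\le\beta n/2$ and $|Z|\le d$. When $d>\beta n/2$ we have $\nu(r)\ge(\beta/2)^\kappa=C^{-O(1)}$. The last term is thus at most $\delta\,C^{O(1)}\nu(r)$.

Adding the contributions and using (2),
$$\operatorname{gain}(M,G)\ge\nu(r)\big(C^{-O(1)}-\sqrt\delta\,C^{O(1)}\big)-e^{-\Omega(n)},$$
where the exponents do not depend on $K_2$. For $K_2$ large enough, the right side is at least $C^{-O(1)}\nu(r)\ge C^{-O(1)}\Lambda$. ∎

**Remark 1.** On noisy doubling instances, Theorem 1 gives DNH with no error term. It also gives a gain of at least $C^{-K}\rho^{\log_2C}$ whenever at least $\rho n$ voters delegate.

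**Remark 2.** Definition 3 covers the confounded-set mechanism of [GSS+26]. Partition the states into two classes, and require each margin and tolerance of that mechanism to hold throughout the corresponding class. Under their parameter conditions, their acyclicity lemma and expected-margin bound give conditions 1 and 3. Set-size thresholds of at least $k$ give condition 2. On noisy doubling instances, that mechanism therefore needs no hypothesis on weights or on concentration.

## 4 Characterising the shocks that permit local delegation

Fix a twice continuously differentiable *link* $\varphi:\mathbb R\to(0,1)$ with $\varphi'>0$ and $\varphi(0)=1/2$. The logistic link gives the Rasch model [Ras60].

**Definition 4 (One-factor model).** Let $\pi$ be a Borel probability measure on $\mathbb R$, and let $B>0$. The class $\mathcal F(\pi,B)$ consists of all instances, on all awareness graphs, with $s\sim\pi$ and
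$$p_i(s)=\varphi(\theta_i+\chi s),\qquad\theta_i\in[-B,B],\quad\chi\in\{-1,1\}.$$

We call $\theta_i$ the *ability* of voter $i$. The common sign $\chi$ expresses that a positive shock may favour either the correct or the incorrect alternative. It is hidden from the mechanism, and it is irrelevant if $\pi$ is symmetric.

A local mechanism may depend on $\pi$, $B$ and $\varphi$, and the label that $i$ sees on $j$ may be the exact pair $(\theta_i,\theta_j)$. Algorithm 1 uses only one bit of this: $j$ is favoured if $\theta_j\ge\theta_i+\alpha$.

**Definition 5 (Locally doubling measure).** The measure $\pi$ is *locally doubling* if for every $D>0$ there is $C_0$ such that
$$\pi([x-2h,x+2h])\le C_0\,\pi([x-h,x+h])\qquad\text{for all }|x|\le D,\ h>0 .$$

Every law with a positive continuous density is locally doubling. Laws with an atom or with a gap in the support are not. There are also singular examples: multiply a singular doubling measure on $\mathbb R$ [BA56] by $e^{-x^2}$ and normalise.

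Below, $a$ and $b$ are the minimum and maximum of $\varphi'$ on $[-2B-1,2B+1]$, and $\varphi_\pm=\varphi(\pm(2B+1))$. Note that $a(4B+2)<1$.

**Lemma 3 (What do-no-harm forces).** Suppose that a local mechanism satisfies DNH on $\mathcal F(\pi,B)$, and that it delegates with probability $q>0$ in some view of this class with $\Delta$ neighbours. Put $\lambda=qa\varphi_-/(2b)$ and $Q=(1-\varphi_+)^{-\Delta}$. Then for all $|x|\le B/2$ and $0<\ell\le\min\{1,B/2\}$,
$$\pi((x,x+\lambda\ell])\le Q\,\pi([x-\ell,x]),\qquad\pi([x-\lambda\ell,x))\le Q\,\pi([x,x+\ell]). \tag{6}$$

*Proof.* Let the view belong to a voter of ability $\theta_0$ whose neighbours have abilities $\theta_1,\dots,\theta_\Delta$. Put $\rho=a\ell<1/2$. Choose $\theta$ so that
$$U(s)=\rho\,\varphi(\theta_0+s)+(1-\rho)\,\varphi(\theta+s)-\tfrac12$$
vanishes at $s=x$. This prescribes a value of $\varphi(\theta+x)$ within $\rho\le aB/2$ of $1/2$. So a solution exists with $|\theta+x|\le B/2$, and hence $|\theta|\le B$. The function $U$ is strictly increasing, and $a\le U'\le b$ on $[x-1,x+1]$.

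Build an $n$-voter instance with $\chi=1$ from three groups:

- $\Delta$ *hubs* with abilities $\theta_1,\dots,\theta_\Delta$ and no out-neighbours;
- $\lfloor\rho n\rfloor$ *followers* of ability $\theta_0$, whose out-neighbours are the hubs in the order of the given view;
- isolated voters of ability $\theta$.

Each follower delegates independently with probability $q$, and everyone else votes. Fix $s$ and let $n\to\infty$. Then $S/n\to\frac12+U(s)$ in probability, and $|Z|\le\rho n$.

If $s<x-\ell$, then $U(s)<-\rho$, so both elections fail with probability tending to one. If $s>x$, direct voting succeeds with probability tending to one. The conditional gain therefore has limit superior at most $0$ outside $[x-\ell,x]$. Inside that interval it is at most $1$.

Now let $s\in(x,x+\lambda\ell]$. Then $0<U(s)\le b\lambda\ell=q\rho\varphi_-/2$. All hubs vote incorrectly with probability at least $1/Q$. On that event,
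$$Y/n\to\tfrac12+U(s)-q\rho\,\varphi(\theta_0+s)<\tfrac12$$
in probability. The conditional gain thus has limit superior at most $-1/Q$. By DNH and the reverse Fatou lemma,
$$0\le\pi([x-\ell,x])-Q^{-1}\pi((x,x+\lambda\ell]).$$
Taking $\chi=-1$ gives the same inequality for the reflection of $\pi$. At the point $-x$, this is the second part of (6). ∎

**Theorem 2 (Characterisation).** For a Borel probability measure $\pi$ on $\mathbb R$, the following are equivalent.

(a) $\pi$ is locally doubling.

(b) For all $B>0$ and $0<\alpha\le2B$ there are $k,n_0,c,\kappa>0$ such that Algorithm 1 has gain at least $c(d/n)^\kappa$ on every instance of $\mathcal F(\pi,B)$ with $n\ge n_0$ voters, where $d$ is its number of delegators.

(c) For every $B>0$, some local mechanism satisfies DNH and PG on $\mathcal F(\pi,B)$.

*Proof.* **(a) implies (b).** Reflection preserves Definition 5 and its constants, so assume $\chi=1$. The margin $u(s)$ is strictly increasing and vanishes at some $x\in[-B,B]$. On $[x-1,x+1]$ we have $a\le u'\le b$.

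Put $\beta=\min\{a,\varphi_-(1-\varphi_+)\}$. All close states lie in $[x-1,x+1]$, so the instance is $\beta$-noisy. A favoured neighbour is better in every state, and better by at least $a\alpha$ in close states. Hence Algorithm 1 is $(a\alpha,k)$-spread.

It remains to verify Definition 2. Let $C_0\ge2$ be a constant of Definition 5 for $D=B+1$. For $h\le a/2$,
$$\{-h\le u\le0\}\supseteq I_h:=[x-h/b,\,x],\qquad\{|u|\le2h\}\subseteq[x-2h/a,\,x+2h/a].$$
The last interval lies in the dilate of $I_h$ by the factor $5b/a$ about its centre. Its mass is therefore at most $C_0^{\lceil\log_2(5b/a)\rceil}\pi(I_h)$.

For $h>a/2$ we have $\mathbb P(-h\le u\le0)\ge\pi(I_{a/2})$. Choose $D_0$ with $\pi([-D_0,D_0])\ge1/2$. A bounded number of doublings of $I_{a/2}$ covers $[-D_0,D_0]$, so $\pi(I_{a/2})\ge C_0^{-O(1)}$.

The instance is thus $C$-doubling with $C=C_0^{O(1)}$, where the exponent depends only on $\varphi$, $B$ and $D_0$. Theorem 1 gives (b).

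**(b) implies (c).** DNH is immediate. For PG, let $n-k$ voters of ability $-B$ all point to $k$ voters of ability $B$. Then $d=n-k$.

**(c) implies (a).** Fix $B$. A mechanism with PG delegates in some view, so Lemma 3 applies. Let $I\subseteq[-B/2,B/2]$ be a closed interval of positive length at most $\min\{1,B/2\}$. Applying (6) at its two endpoints shows that dilating $I$ by $1+2\lambda$ multiplies its mass by at most $1+2Q$. Iterating, we find $C_1$ and $h_0>0$ such that
$$\pi([x-2h,x+2h])\le C_1\,\pi([x-h,x+h])\qquad(|x|\le B/4,\ 0<h\le h_0).$$

Since $B$ is arbitrary, $\pi$ has full support. Otherwise, near a boundary point of the support, there would be points $x$ at arbitrarily small distance $e>0$ from the support. Taking $h=2e/3$ would make the right side zero and the left side positive.

By full support and compactness, $\pi([x-h_0,x+h_0])$ is bounded away from zero for $|x|\le B/4$. The inequality therefore extends to all $h>0$ with a larger constant. ∎

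For the point mass at $0$, inequality (6) fails at $x=-\lambda\ell$ for every $B>0$. This recovers the impossibility theorem of [KMP21]. The next result describes how that impossibility returns as a Gaussian shock vanishes.

**Corollary 1 (Sharp threshold for Gaussian shocks).** Fix $\varphi$, $B$ and $0<\alpha\le2B$. Let $\pi=N(0,\sigma^2)$ with $\sigma>0$ sufficiently small.

(i) Algorithm 1 satisfies DNH and PG on $\mathcal F(\pi,B)$ for some $k=O(\sigma^{-2})$.

(ii) Under any local mechanism with DNH on $\mathcal F(\pi,B)$, a voter who delegates with probability at least $1/2$ has $\Omega(\sigma^{-2})$ neighbours.

Hence the least threshold for which Algorithm 1 satisfies DNH is $\Theta(\sigma^{-2})$, and the order $\log C$ in Theorem 1 cannot be improved.

*Proof.* (i) Let $\sigma\le1$ and $D=B+1$. For $h\le1$, compare the largest and smallest values of the density on $[-D-2,D+2]$. For $h>1$, bound $\pi([x-1,x+1])$ from below. This gives $C_0=\exp(O(\sigma^{-2}))$. We may take $D_0=1$ in the proof of Theorem 2, so $\log C=O(\sigma^{-2})$. The parameters $a\alpha$ and $\beta$ do not depend on $\sigma$, and Theorem 1 applies.

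(ii) Apply (6) with $x=-B/2$ and $\ell=\min\{1,B/2\}$. The density $g$ is increasing on the negative half-line, which contains both intervals. Hence
$$(1-\varphi_+)^{-\Delta}\ \ge\ \frac{(\lambda\ell/2)\,g(x+\lambda\ell/2)}{\ell\,g(x)}\ \ge\ \frac\lambda2\exp\Big(\frac{B\lambda\ell}{8\sigma^2}\Big).$$
Since $q\ge1/2$, the number $\lambda$ is bounded below independently of $\sigma$. Thus $\Delta=\Omega(\sigma^{-2})$. ∎

## 5 Trading statewise labels for smoothness

Theorem 1 needs several candidate delegates and an expected improvement in every state. For smooth signals, both requirements can be dropped.

**Definition 6 (Smooth instance and tie competence).** A $\beta$-noisy instance is *$(\beta,L)$-smooth* if its signal can be written as a pair $(\omega,u)$, whose second coordinate is the margin, such that:

1. for every $\omega$ and $i$, the function $p_i(\omega,\cdot)$ is $L$-Lipschitz on $[-\beta,\beta]$;
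2. given $\omega$, the law of $u$ has on $[-\beta,\beta]$ an $L$-Lipschitz density $\psi(\omega,\cdot)\le L$;
3. $\psi^*:=\mathbb E\,\psi(\omega,0)\ge1/L$.

The *tie competence* of voter $i$ is her competence conditional on $u=0$, namely
$$p_i^*=\mathbb E[\psi(\omega,0)\,p_i(\omega,0)]/\psi^* .$$

**Example 1 (Arbitrary dependence with a common shock).** Let $\omega=(\theta_1,\dots,\theta_n)$ have any joint law on $[-B,B]^n$. Let $x$ be an independent shock with a positive, continuously differentiable density $g$, and put $p_i=\varphi(\theta_i+x)$.

For fixed $\omega$, the margin is a strictly increasing function of $x$, so $(\omega,u)$ determines the state. Take $\beta$ as in the proof of Theorem 2. Close states have $|x|\le B+1$. There $a\le u'(x)\le b$, the derivative $u''$ is bounded, and $\psi=g(x)/u'(x)$. The instance is therefore $(\beta,L)$-smooth with $L$ depending only on $\varphi$, $B$ and $g$. In particular, $L$ does not depend on the joint law of the abilities, which may reverse the ranking of voters from state to state.

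**Theorem 3 (First-order formula for the gain).** For every $(\beta,L)$-smooth instance $G$ and every delegation graph $H$ with $d$ delegators,
$$\operatorname{gain}(H,G)=\frac{\psi^*}{n}\sum_i\big(p^*_{\tau(i)}-p^*_i\big)+O\!\left(\frac dn\Big(\frac dn+\sqrt{\frac{\ln n}n}\Big)\right),$$
where the implied constant depends only on $\beta$ and $L$.

*Proof.* Assume $d\ge1$ and put $\eta=4d/n+\sqrt{\ln n/n}$. If $\eta$ exceeds a given positive constant, then $d/n$ is bounded below and the claim is trivial. So assume that $\eta$ is small in terms of $\beta$ and $L$.

Condition on $\omega$ until the last step, and let $\mathcal E$ be the event $|u|\le\eta$. By Lemma 1(ii), the probability that $\mathcal E$ fails and the two decisions differ is at most $2n^{-2}$. We use $R,T,A,A'$ from Section 3.1.

*Step 1: the law of $T$ is nearly flat.* We claim that
$$\mathbb P(T=j,\ \mathcal E)=\frac{\psi(\omega,0)+O(\eta)}n\qquad(t-2d\le j\le t). \tag{7}$$
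Let $\mu(u)$ and $v(u)$ be the mean and variance of $T$ in state $(\omega,u)$. On $[-\eta,\eta]$ we have $\beta n/2\le v(u)\le n/4$. Let $g_v$ denote the $N(0,v)$ density. By Lemma 4(i),
$$\mathbb P(T=j,\ \mathcal E)=\int_{-\eta}^{\eta}\psi(\omega,u)\,g_{v(u)}(\mu(u)-j)\,du+O(\eta/n).$$

Let $v_-$ and $v_+$ be the extreme values of $v$ on this interval. Condition 1 gives $v_+/v_-=1+O(\eta)$, and
$$\sqrt{v_-/v_+}\;g_{v_-}\le g_{v(u)}\le\sqrt{v_+/v_-}\;g_{v_+}.$$
Since $\mu(u)=n/2+nu-\sum_{i\in R}p_i(\omega,u)$, the function $\mu$ is Lipschitz with derivative $n(1+O(\eta))$ almost everywhere. By Lemma 1(i), the values $\mu(u)-j$ cover $[-\sqrt{n\ln n},\sqrt{n\ln n}]$. Each of $g_{v_\pm}$ has mass at most $2n^{-2}$ outside this range. A change of variables gives
$$\int_{-\eta}^{\eta}g_{v_\pm}(\mu(u)-j)\,du=\frac{1+O(\eta)}n .$$
As $\psi(\omega,u)=\psi(\omega,0)+O(\eta)$, equation (7) follows.

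*Step 2: decoupling the voters in $R$ from $u$.* For $i\in R$, write $X_i=\mathbf 1\{U_i\le p_i(\omega,u)\}$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $(u,T)$. Put
$$X_i^\pm=\mathbf 1\{U_i\le p_i(\omega,0)\pm L\eta\}.$$
Define $A_\pm$ and $A'_\pm$ like $A$ and $A'$, with $X^\pm$ in place of $X$. These four sums lie in $[0,2d]$ and are independent of $(u,T)$. On $\mathcal E$ we have $A_-\le A\le A_+$ and $A'_-\le A'\le A'_+$. By (7) and Lemma 1(iii),
$$\begin{aligned}\mathbb P(Y\ge t,\mathcal E)-\mathbb P(S\ge t,\mathcal E)&\ge\mathbb P(T+A'_-\ge t,\mathcal E)-\mathbb P(T+A_+\ge t,\mathcal E)\\&=\frac{\psi(\omega,0)}n\,\mathbb E[A'_--A_+]+O(d\eta/n)\\&=\frac{\psi(\omega,0)}n\sum_i\big(p_{\tau(i)}(\omega,0)-p_i(\omega,0)\big)+O(d\eta/n).\end{aligned}$$
Using $A'_+$ and $A_-$ gives the matching upper bound. The contribution from outside $\mathcal E$ is also $O(d\eta/n)$. Averaging over $\omega$ proves the theorem. ∎

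Concentration of weight affects only the error term. A mechanism can make that term small by delegating sparingly, which needs no coordination. In the rest of this section, a neighbour $j$ is favoured for $i$ if $p_j^*\ge p_i^*+\alpha$.

> **Algorithm 2 (Lazy delegation).** Parameter: $q$. For each voter $i$:
> 1. If $J(i)\neq\emptyset$, then with probability $q$ delegate to the first member of $J(i)$.
> 2. In all other cases, vote.

**Corollary 2 (Constant-factor optimality on every graph).** There is $c=c(\beta,L)\in(0,1]$ with the following property. Let $\alpha\in(0,1]$ and $q=c\alpha$. Consider a $(\beta,L)$-smooth instance with $n\ge n_0(\alpha,\beta,L)$ voters, $N$ of whom have a favoured neighbour. Then Algorithm 2 has gain at least
$$\frac{c\,\alpha^2}{2L}\cdot\frac Nn\ \ge\ \Omega(\alpha^2)\,\mathrm{OPT}_N(G),$$
where the implied constant depends only on $\beta$ and $L$. In particular, it obtains an $\Omega(\alpha^2)$ fraction of the gain of any centralised mechanism that delegates along favoured edges.

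*Proof.* Tie competence increases by at least $\alpha$ along each favoured edge. So the delegation graph is acyclic, and $\sum_i(p^*_{\tau(i)}-p_i^*)\ge\alpha d$. The number $d$ is binomial, with $\mathbb Ed=qN$ and $\mathbb Ed^2\le qN(1+qn)$. By Theorem 3, the gain is at least
$$\frac{qN}n\Big(\frac\alpha L-O\Big(q+\frac1n+\sqrt{\frac{\ln n}n}\Big)\Big).$$
For small $c$ and large $n$, the bracket is at least $\alpha/(2L)$. Theorem 3 also gives $\mathrm{OPT}_N(G)=O(N/n)$. ∎

## 6 Discussion

**Averaging.** Gilbert et al. show that averaging competence over the prior can order voters wrongly. For smooth instances, Theorem 3 identifies the average that orders them correctly: the one conditional on an expected tie. The formula is two-sided. For large $n$, if a small enough fraction of voters delegates and each loses at least $\alpha$ in tie competence, the gain is negative, whatever their prior averages are.

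**Ex ante and statewise guarantees.** Our mechanisms accept small losses in some states in return for larger gains in others. This cannot be avoided. The instances in Lemma 3 show that any local mechanism that ever delegates has a non-vanishing loss conditional on certain values of the shock.

**What must be known.** The parameters $k$ and $q$ require a bound on the doubling or smoothness constants. By the calculation in Corollary 1(ii), no single local mechanism that ever delegates satisfies DNH for all Gaussian shocks. As in [GSS+26], labels come from an oracle, and we do not address how they are learned. We have not optimised $K$, $c$ or $n_0$.

## 7 Conclusion

Whether local delegation can be both harmless and useful on all graphs depends on the uncertainty that voters share. In the one-factor model, it can for every ability bound exactly when the shock is locally doubling, and independent voting lies on the wrong side of this line. Under noisy votes and a doubling or smooth signal, simple rules improve on direct voting on every large graph without limiting anyone's weight.

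Two questions remain open. One is to characterise the shocks for which a single favoured neighbour is enough. The other is to find the best fraction of the centralised gain that a local mechanism can guarantee under smooth signals.

## A Useful bounds for Bernoulli sums

We use the following local limit theorem, due to Platonov (see [Pit97]). There is an absolute constant $c_0$ such that every sum $T$ of independent Bernoulli variables, with mean $\mu$ and variance $v>0$, satisfies
$$|\mathbb P(T=j)-g_v(j-\mu)|\le c_0/v\qquad\text{for all integers }j,$$
where $g_v$ is the $N(0,v)$ density.

**Lemma 4 (Point probabilities).** Let $T$ be a sum of at most $n$ independent Bernoulli variables, with mean $\mu$ and variance $v\ge\beta n/2$. For all integers $j$, with constants depending only on $\beta$:

(i) $\mathbb P(T=j)=g_v(j-\mu)+O(1/n)$;

(ii) $|\mathbb P(T=j+1)-\mathbb P(T=j)|=O(1/n)$;

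(iii) $\mathbb P(T=j)\le O(n^{-1/2})\exp\big(-(j-\mu)^2/(2n)\big)$.

*Proof.* Part (i) is the local limit theorem. Part (ii) follows because $|g_v'|\le1/v$.

For (iii), we may assume $v\ge1$, since otherwise $n$ is bounded. Each summand has variance at most $1/4$, so the summands can be split into two groups of variance at least $v/4$ each. If $T=j$, one group deviates from its mean by at least $|j-\mu|/2$. By Hoeffding's inequality, this has probability at most $2\exp(-(j-\mu)^2/(2n))$ for a given group. Conditional on that group, the other takes the required value with probability $O(n^{-1/2})$, by the local limit theorem. A union bound over the two groups completes the proof. ∎
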